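# A Short Proof and a Quadratic Algorithm for Crude Oil Transportation Planning with Direct Deliveries and Stationary Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**—Chu, Chu, Zhou, Chen, and Shen study the supply of a port by identical tankers over $T$ periods. Their model has a stationary charge per tanker, stationary linear shipping, holding, and backlogging costs, and time-varying limits on stock and backlog. Their main result is that it can be solved in strongly polynomial time $O(T^3)$. This paper gives a short, self-contained proof. Two applications of one exchange move leave fewer than $6T$ candidate inventory levels per period, and a single shortest path recursion finishes the proof. A standard implementation of that recursion takes $O(T^2)$ time. The proof also allows a limit on the tankers of each period, provided that they can carry the demand of that period. It does not use the original reduction to lot sizing, which we show can lose the optimum when the limits on stock and backlog vary over time.

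**Note to Practitioners**—For direct deliveries with stationary costs, an optimal plan can be read from one table with a column for each period. Demands larger than a tanker need no preprocessing. Shipping their full loads immediately can be suboptimal when the stock and backlog limits change between periods.

**Index Terms**—Backlogging, crude oil transportation, dynamic programming, inventory bounds, lot sizing.

## I. INTRODUCTION

A tanker incurs its charter cost whether or not it sails full. A planner can save voyages by delivering oil early or late, but must then pay for stock or backlog and respect the limits on both. The problem considered here is to balance these costs over $T$ periods when demands are known, tankers have a common capacity $C$, and deliveries are direct.

Chu *et al.* [1] formulate this problem with stationary costs and an unlimited fleet. Their main result is that it is solvable in strongly polynomial time $O(T^3)$. They first reduce it to a lot sizing problem with demands below $C$ and at most one tanker per period. They then cut a plan into subplans, evaluate these with four auxiliary recursions, and search each one for the position of its partial load. The argument takes six properties, four corollaries, and five appendices. We know of no later proof for this model.

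The relevant structural ideas are classical. Lippman [2] shows, for truck costs without backlogging, that the stock can be kept below one truckload. Florian and Klein [3] and Love [4] describe extreme plans under production limits and inventory limits, respectively. Kırca [5] runs a dynamic program over candidate levels of cumulative production. Conforti *et al.* [6] exploit short lists of possible fractional parts in mixed-integer programs with difference constraints.

Cubic algorithms are known for neighboring models. Van Vyve [7] obtains $O(T^3)$ for constant batch size with backlogging, without stock limits. Akbalik *et al.* [8] consider a constant production capacity and time-varying stock limits. They obtain $O(T^4)$ for concave costs and $O(T^3)$ for nonspeculative costs.

The arguments closest to ours are recent. Mehiri *et al.* [9] restrict cumulative production to an additive grid, in a model without backlogging or storage limits. Papadopoulos [10] does so for all-units discounts with time-varying storage limits, without backlogging or setup costs. For one capacity or one discount threshold, both use $O(T^2)$ states per period and reach $O(T^3)$ by accelerating the recursion.

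Our idea is to apply a Lippman-type bound and a grid argument directly to the transportation model. Neither ingredient is new in kind. Property 1 below is a two-sided form of Lippman's bound, and appears for the reduced problem as [1, Property 4]. Property 2 is the principle of [3], [4], proved by shifting a block as in [10, Theorem 3.2]. The contribution is to show that both hold without any reduction and that together they leave only $O(T)$ states per period. Subplans and auxiliary recursions then become unnecessary. The plain recursion already takes $O(T^3)$ time, and its accelerated form takes $O(T^2)$. No cited result is used in the proofs.

Section II describes the problem, and Section III formulates it. Section IV proves the two properties and derives the algorithm. Section V examines two instances on which the reduction of [1] fails. Section VI concludes.

## II. PROBLEM DESCRIPTION

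A supplier port serves $n$ client ports, and each voyage visits one client. With an unlimited fleet the clients do not interact, so it is enough to treat one of them. Its demand in a period may exceed $C$, and every tanker used is charged the same fixed cost. The inventory starts and ends at zero. In between, it must stay in a period-dependent interval containing zero, with negative values representing backlog.

We also allow a limit $m_t$ on the number of tankers sent to the client in period $t$, provided that $m_t$ tankers can carry the demand of that period. One proof then covers both problems of [1]:

- the transportation problem, where $m_t=\infty$ and demands are arbitrary;
- the capacitated lot sizing problem, where $m_t=1$ and demands are below $C$.

## III. MATHEMATICAL FORMULATION

The notation largely follows [1].

| Symbol | Meaning |
|---|---|
| $C>0$ | tanker capacity |
| $D_t\ge 0$ | demand in period $t$ |
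| $R_t$ | cumulative demand $D_1+\dots+D_t$, with $R_0=0$ |
| $m_t$ | tanker limit, a nonnegative integer or $\infty$, with $D_t\le m_tC$ |
| $K\ge 0$, $p$ | cost per tanker and cost per unit shipped |
| $H(I)$ | inventory cost $\max(hI,-gI)$, with $h,g>0$ |
| $S_{t,-1}\le 0\le S_{t,1}$ | inventory limits; we also put $S_{t,0}=0$ |
| $y_t$, $z_t$, $I_t$ | tankers used, quantity shipped, and closing inventory in period $t$ |

The problem is

$$\text{Minimize}\quad\sum_{t=1}^{T}\big[Ky_t+pz_t+H(I_t)\big]\tag{1}$$

subject to the following constraints for $t=1,\dots,T$:

$$I_t-I_{t-1}=z_t-D_t\tag{2}$$

$$S_{t,-1}\le I_t\le S_{t,1}\tag{3}$$

$$0\le z_t\le Cy_t\tag{4}$$

$$I_0=I_T=0\tag{5}$$

$$y_t\in\mathbb Z,\qquad 0\le y_t\le m_t.\tag{6}$$

In view of (5), we set $S_{0,v}=S_{T,v}=0$ for $v\in\{-1,0,1\}$. Running times count arithmetic operations, comparisons, and roundings to an integer, which are the operations used in [1].

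The term $\sum_t pz_t=pR_T$ is constant. Since $K\ge0$, we may take $y_t=\lceil z_t/C\rceil$. We therefore call $(I_0,\dots,I_T)$ a *plan* if it satisfies (3) and (5) and the shipments determined by (2) satisfy $0\le z_t\le m_tC$. Its *cost* is

$$\sum_{t=1}^{T}\big[K\lceil z_t/C\rceil+H(I_t)\big].\tag{7}$$

The plans form a compact set that contains the zero vector, and (7) is lower semicontinuous. Hence the optimal plans form a nonempty compact set.

We write $X_t=R_t+I_t$ for the cumulative shipment, so that $z_t=X_t-X_{t-1}$.

*Example 1:* Let $T=3$, $C=10$, $K=30$, $p=0$, $h=g=1$, and $m_t=\infty$. The demands are $(7,6,7)$, and the limits are $-7\le I_1\le1$ and $-1\le I_2\le7$. □

## IV. A SIMPLE DYNAMIC PROGRAMMING ALGORITHM

### A. Definitions and Properties of Optimal Plans

Both proofs take a maximal block of consecutive periods $a,\dots,b$ on which the claim fails, and add a constant to $I_a,\dots,I_b$. By (2), this transfers oil between the shipments $z_a$ and $z_{b+1}$ and changes no other shipment.

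*Property 1:* Every optimal plan satisfies $|I_t|<C$ for all $t$.

*Proof:* Otherwise, let $a,\dots,b$ be a maximal block on which $I_t\ge C$ (resp. $I_t\le -C$). By (5), $1\le a\le b<T$. The inventory strictly rises (resp. falls) in period $a$ and strictly falls (resp. rises) in period $b+1$. Of these two periods, let $s$ be the one in which it rises and $r$ the one in which it falls. By (2), $z_s>D_s\ge0$ and $z_r<D_r\le m_rC$. Transfer

$$\delta=\min\{z_s,\ C,\ m_rC-z_r\}>0$$

from $z_s$ to $z_r$. This moves $I_a,\dots,I_b$ toward zero by $\delta\le C$, so none of them passes zero. The result is a plan with strictly smaller inventory cost.

If $\delta=\min\{z_s,C\}$, period $s$ saves one tanker and period $r$ needs at most one more. Otherwise $\delta=m_rC-z_r<C$, so period $r$ already uses $m_r$ tankers and needs no more. In both cases the total number of tankers does not increase, which contradicts optimality. □

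*Definition 1:* The *grid* is the set

$$G=\{R_k+S_{k,v}+jC:\ 0\le k\le T,\ v\in\{-1,0,1\},\ j\in\mathbb Z\}.$$

*Property 2:* Some optimal plan satisfies $X_t\in G$ for all $t$.

*Proof:* Among the optimal plans, take one that minimizes $\sum_t I_t$. Suppose that the claim fails for it, and let $a,\dots,b$ be a maximal block on which $X_t\notin G$. Since $X_0,X_T\in G$, we have $1\le a\le b<T$ and $X_{a-1},X_{b+1}\in G$.

The grid is invariant under translation by $\pm C$, so neither $z_a$ nor $z_{b+1}$ is an integer multiple of $C$. Also, for $t$ in the block, $I_t$ differs from $S_{t,-1}$, $0$, and $S_{t,1}$. Hence adding a sufficiently small $\varepsilon$ of either sign to $I_a,\dots,I_b$ gives a plan with the same tanker counts and the same inventory signs. Its cost is affine in $\varepsilon$ and minimal at $\varepsilon=0$, so it is constant. Taking $\varepsilon<0$ gives an optimal plan with smaller $\sum_t I_t$, a contradiction. □

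### B. Recursion and Polynomial Algorithm

*Definition 2:* The set of *states* of period $t$ is

$$V_t=\{x\in G:\ |x-R_t|<C,\ \ S_{t,-1}\le x-R_t\le S_{t,1}\}.$$

In particular, $V_0=\{0\}$ and $V_T=\{R_T\}$. The grid consists of at most $3(T-1)+2$ residue classes modulo $C$. Each class has at most two points in an open interval of length $2C$. Hence $|V_t|<6T$.

Put $E_0(0)=0$. For $1\le t\le T$ and $x\in V_t$, let

$$E_t(x)=H(x-R_t)+\min_{\substack{x'\in V_{t-1}\\ 0\le x-x'\le m_tC}}\left\{E_{t-1}(x')+K\left\lceil\frac{x-x'}{C}\right\rceil\right\},\tag{8}$$

where an empty minimum is $+\infty$. We can now prove the main result of [1].

*Theorem 1:* Under the assumptions of Section III, problem (1)–(6) can be solved in strongly polynomial time $O(T^3)$.

*Proof:* Consider the sequences $(X_0,\dots,X_T)$ with $X_t\in V_t$ and $0\le X_t-X_{t-1}\le m_tC$. Each of them defines a plan. By Properties 1 and 2, one of them defines an optimal plan. Recursion (8) is the shortest path recursion that minimizes (7) over these sequences. The optimal value of (1) is therefore $E_T(R_T)+pR_T$, and tracing the minimizers backward gives an optimal plan.

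There are $O(T^2)$ states, and each takes $O(T)$ operations. Every state has the form $R_k+S_{k,v}+jC$ and lies within $C$ of some $R_t$. Every finite $E_t(x)$ is a sum of at most $T$ terms of the form in (7). For rational data, all numbers computed thus have polynomial size. □

*Example 1 (Continued):* The residues of the grid modulo $10$ are $0,2,3,7,8$. Table I gives the whole computation. The optimal sequence is $X=(0,0,20,20)$, with cost $74$. □

**TABLE I. States and minimal costs in Example 1**

| | $t=1$ | $t=2$ | $t=3$ |
|---|---|---|---|
| $x\in V_t$ | 0, 2, 3, 7, 8 | 12, 13, 17, 18, 20 | 20 |
| $E_t(x)$ | 7, 35, 34, 30, 31 | 61, 60, 64, 66, 74 | 74 |

### C. A Quadratic Implementation

The proof of the cubic bound is complete. A further factor of $T$ can be saved with the standard sliding window minimum. Related recursions are also evaluated by linear scans in [9] and [10].

*Theorem 2:* Under the assumptions of Section III, problem (1)–(6) can be solved in strongly polynomial time $O(T^2)$.

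*Proof:* Sort the points of $G\cap[0,C)$ once. With $j=\lfloor R_t/C\rfloor$, the translates of this list by $(j-1)C$, $jC$, and $(j+1)C$ cover $V_t$. Each $V_t$ is thus obtained in increasing order in $O(T)$ time.

For $x\in V_t$ and $x'\in V_{t-1}$, we have $|x-x'-D_t|<2C$. Every tanker count in (8) therefore belongs to

$$Y_t=\{y\in\mathbb Z:\ 0\le y\le m_t,\ \ |y-\lceil D_t/C\rceil|\le2\},$$

which has at most five elements. Since $K\ge0$, allowing more tankers than necessary does not lower the minimum. Hence

$$E_t(x)=H(x-R_t)+\min_{y\in Y_t}\Big\{Ky+\min_{x'\in V_{t-1}\cap[x-yC,\,x]}E_{t-1}(x')\Big\}.\tag{9}$$

Fix $t$ and $y$, and scan $x\in V_t$ in increasing order. Both ends of the window $[x-yC,x]$ move to the right. Keep an initially empty queue of states of $V_{t-1}$, and update it for each $x$ as follows.

1. Take the states $x'\le x$ not yet inserted, in increasing order. For each, delete entries from the back while their $E_{t-1}$ value is at least $E_{t-1}(x')$, and then append $x'$.
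2. Delete from the front all states smaller than $x-yC$.

A state deleted in step 1 is replaced by one that is no more expensive and leaves the window no earlier. A state deleted in step 2 never returns to the window. Values increase along the queue, so its front attains the inner minimum in (9). If the queue is empty, the window contains no state.

Each state is inserted at most once and deleted at most once, so a scan takes $O(T)$ time. There are at most $5T$ scans. □

## V. A CASE STUDY

The reduction in [1] rests on Properties 1 and 3 of that paper. They assert that, with an unlimited fleet, an optimal plan satisfies

$$n_tC\le z_t\le(n_t+1)C,\qquad n_t=\lfloor D_t/C\rfloor.\tag{10}$$

Both inequalities can fail when the limits vary over time, as the model permits. Table II lists Example 1 and a second instance with the same costs and tanker capacity.

**TABLE II. Two instances violating (10)**

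| Demands | Range of $I_1$ | Range of $I_2$ | Range of $X_1$ | Range of $X_2$ | Optimal $z$ |
|---|---|---|---|---|---|
| $(7,6,7)$ | $[-7,1]$ | $[-1,7]$ | $[0,8]$ | $[12,20]$ | $(0,20,0)$ |
| $(3,14,3)$ | $[-1,7]$ | $[-7,1]$ | $[2,10]$ | $[10,18]$ | $(10,0,10)$ |

In each instance the total demand is $20$, so at least two tankers are needed. A plan with exactly two must fill both, which makes $X_1$ and $X_2$ multiples of $10$. The ranges leave only the plan shown, whose cost is $60+7+7=74$. Every other plan uses at least three tankers and costs at least $90$.

The plan shown is therefore the unique optimum. In the first instance, $z_2=20>(n_2+1)C=10$. In the second, $z_2=0<n_2C=10$.

The exchanges in Appendices I and II of [1] can carry an inventory level across zero and beyond the opposite limit. The exchanges in Section IV-A never cross zero. The complexity claim of [1] remains true by Theorem 1. The two instances do not bear on the industrial case in [1], whose limits are constant.

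## VI. CONCLUSION

The cubic bound for the transportation model of [1] follows from two block shifts and one recursion, and the same recursion can be evaluated in $O(T^2)$ time. With an unlimited fleet, $n$ client ports are thus planned in $O(nT^2)$ time. The proof also covers the lot sizing model of [1], with one tanker per period and demands below its capacity.

The proofs never use that $h$ and $g$ are the same in all periods, so they apply unchanged to rates $h_t,g_t>0$. Property 1 does use the stationarity of $K$ and $p$ and the condition $D_t\le m_tC$. Time-varying freight rates and a finite fleet shared among several clients are not covered.
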